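# Which Gates Give Neural Nets a Superlinear VC-Dimension?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A neural net with $k$ hidden gates of a fixed type has VC-dimension $O(k \log k)$. The logarithm is known to be necessary for linear threshold gates and for a few other examples. We determine exactly when it is necessary. For *every* semialgebraic gate, nets with one hidden layer and a threshold output have VC-dimension either $O(k)$ or $\Theta(k \log k)$, provided that exact ties at the hidden gates are excluded. The first case occurs if and only if the gate is a finite linear combination of decision stumps on fixed features. In the second case the coefficient of $k \log k$ is, up to an absolute constant factor, the number of parameters that remain when such stumps have been subtracted. We also settle the question for arbitrary gates of finite VC-dimension when the output gate may be any boolean function. There the answer is $\Theta(\min\{z(k), k\log k\})$, where $z$ is the dual shatter function.

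---

A neural net *shatters* a set of inputs if suitable weights make it produce each 0-1 labeling of that set. The size of a largest shattered set is the *VC-dimension* of the net. It governs the number of examples that are required for learning [BEHW].

A counting argument bounds the VC-dimension of a net with $k$ hidden gates of a fixed type by $O(k\log k)$ ([BH], [BEHW], see also [AGHM]). Maass [M] and Sakurai [S] proved that for linear threshold gates the logarithm in such bounds cannot be removed. Maass proposed this as evidence for a "connectionism thesis", according to which a net can exceed the sum of its elements. The logarithm was later found in $k$-fold unions of specially designed sets ([EA], [E]) and of halfspaces in dimension at least 4 [CMK]. On the other hand, a weighted vote of $k$ decision stumps in a fixed dimension has VC-dimension $O(k)$.

Each of these lower bounds is a construction for a particular gate. They leave open which property of a gate causes the logarithm, and whether other gates lead to intermediate rates such as $k \log\log k$.

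We answer both questions for all *semialgebraic* gates, i.e. gates that are described by finitely many polynomial inequalities in their inputs and weights. These include linear and polynomial threshold gates, balls, boxes, polytopes with a bounded number of facets, decision trees of bounded size, and any fixed ReLU net with a thresholded output. Up to a change of features, sums of decision stumps turn out to be the only gates for which the thesis fails. No intermediate rate occurs.

The reason is that every other gate can imitate a *corner*, such as the AND of two comparisons. A sum of corners can store a permutation and display $\Omega(\log k)$ of its bits per gate. The idea of storing permutations in weights is due to [M]. Our permutations are the binary nets of discrepancy theory, whose description by free bits is known (see [BF]). We also use a familiar embedding of orthants into halfspaces (see [PT]) and the rotational curvature of [PS]. To our knowledge the classification (Theorem 1) and the formula for arbitrary gates (Theorem 3) are new.

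We write $[A]\in\{0,1\}$ for the truth value of $A$. Logarithms have base 2. A *gate* is a semialgebraic function $f:\mathbf R^n\times\mathbf R^p\to\{0,1\}$ of an input $x$ and a weight vector $\theta$. The net with $k$ hidden gates of this type computes the functions

$$x\mapsto\Big[\lambda_0+\sum_{i=1}^k\lambda_i f(x,\theta_i)\ge 0\Big],\qquad \lambda_i\in\mathbf R,\ \theta_i\in\mathbf R^p .$$

A pair $(x,\theta)$ is *stable* if $f$ is constant in a neighborhood of it. Let $\mathrm{VC}_k(f)$ be the size of a largest set $S$ that the net shatters with weights for which all pairs $(x,\theta_i)$, $x\in S$, are stable. This convention excludes constructions that depend on exact incidences. Our lower bounds hold a fortiori without it, and the general bound $O(k\log k)$ does not need it.

A *comparison* is a function $[\varphi(x)>t(\theta)]$ with semialgebraic real functions $\varphi$ and $t$. It is a decision stump on the fixed feature $\varphi$. A function of $(x,\theta)$ is *additive* if it agrees almost everywhere with an integer linear combination of finitely many comparisons. For example, stumps and intervals are additive. The product of a comparison with $[x\in A][\theta\in B]$, for semialgebraic $A$ and $B$, is again a comparison: compress the range of $\varphi$ and $t$ to $(-1,1)$, and put $\varphi=-2$ outside $A$ and $t=2$ outside $B$.

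The *interaction dimension* $r(f)$ is the least $r$ for which one can write almost everywhere

$$(1)\qquad f(x,\theta)=g(x,\tau(\theta))+a(x,\theta).$$

Here $a$ is additive, $g$ is semialgebraic with finitely many integer values, and $\tau$ is a semialgebraic map whose image has dimension at most $r$. Thus $r(f)\le p$, and $r(f)=0$ if and only if $f$ is additive.

**Theorem 1:** *Let $f$ be any semialgebraic gate, and let $r=r(f)$. If $f$ is additive, then $\mathrm{VC}_k(f)=O(k)$. Otherwise one has for all $k\ge4$*

$$\frac r{24}\,k\log\frac k4\ \le\ \mathrm{VC}_k(f)\ \le\ r\,k\log k+O(k\log\log k).$$

*The constants in the $O$-terms depend on $f$.*

The lower bound is proved by planting at least $r/3$ copies of the following construction in the given gate. For a permutation $\pi$ of $\{1,\dots,K\}$ let

$$N_\pi(a,b)=\sum_{c=1}^K[c\le a]\,[\pi(c)\le b].$$

**Theorem 2:** *Let $K\ge2$ be a power of 2. There is a set $S_K\subseteq\{1,\dots,K\}^2$ of size $\frac K2\log K$ such that for every $F:S_K\to\{0,1\}$ some permutation $\pi$ satisfies*

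$$N_\pi(a,b)=\frac{ab}K-\frac12+F(a,b)\qquad\text{for all }(a,b)\in S_K .$$

**Proof of Theorem 2:** Let $K=2^L$. For a cell $(c,d)\in\{1,\dots,K\}^2$ let $c_1\dots c_L$ and $d_1\dots d_L$ be the binary digits of $c-1$ and $d-1$, with the most significant digit first. A *box* is a set of cells obtained by fixing some initial digits of $c$ and some initial digits of $d$.

A box with $2K$ cells fixes $c_1,\dots,c_{i-1}$ and $d_1,\dots,d_{L-i}$ for some $i\in\{1,\dots,L\}$. We say that it has type $i$. It consists of the cells in $(a-\alpha,a+\alpha]\times(b-\beta,b+\beta]$, where $\alpha=2^{L-i}$, $\beta=2^{i-1}$, and $a,b$ are odd multiples of $\alpha,\beta$ respectively. Let $S_K$ be the set of all these centers $(a,b)$. There are $K/2$ boxes of each type, and all centers are different. Hence $|S_K|=\frac K2\log K$.

Given $F$, let $\Pi$ be the set of cells that satisfy for $i=1,\dots,L$ the condition

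$$(C_i)\qquad c_i=d_{L+1-i}\iff F=1\text{ at the center of the box of type $i$ that contains }(c,d).$$

Every box with $K$ cells contains exactly one cell of $\Pi$. Indeed, such a box fixes $c_1,\dots,c_l$ and $d_1,\dots,d_{L-l}$ for some $0\le l\le L$. The conditions $C_{l+1},\dots,C_L$ then determine $c_{l+1},\dots,c_L$ one after the other. The conditions $C_l,\dots,C_1$ likewise determine $d_{L-l+1},\dots,d_L$. The cases $l=L$ and $l=0$ show that $\Pi$ is the graph of a permutation $\pi$.

For $(a,b)\in S_K$ we split $(0,a]\times(0,b]$ into the three parts

$$(0,a-\alpha]\times(0,b],\qquad (a-\alpha,a]\times(0,b-\beta],\qquad (a-\alpha,a]\times(b-\beta,b].$$

The first part is tiled by boxes of shape $2\alpha\times\beta$, and the second by boxes of shape $\alpha\times2\beta$. All these boxes have $K$ cells. So the first two parts contain together $(ab-K/2)/K$ cells of $\Pi$.

The box $(a-\alpha,a]\times(b-\beta,b+\beta]$ contains exactly one cell of $\Pi$, and this cell has $c_i=0$. By $C_i$ it lies in the third part if and only if $F(a,b)=1$. ∎

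**Proof of Theorem 1:** We begin with the upper bounds. Let $S$ be a set of $m$ inputs that is shattered with stable pairs. After a small perturbation of $S$ and of the finitely many weight vectors that are used, (1) holds at all relevant pairs, with $a$ equal to a fixed combination of $J$ comparisons. Each labeling of $S$ is therefore obtained by thresholding a vector in the span of the constant vector, $k$ vectors $g(\cdot,\tau(\theta))|_S$, and $k$ vectors $[\varphi_j>t]|_S$ for each $j\le J$.

On a fixed real variety of dimension $r$, any $O(m)$ polynomials of bounded degree have $O(m^r)$ sign patterns [BPR]. So there are $O(m^r)$ vectors of the form $g(\cdot,\tau(\theta))|_S$. For each $j$ there are at most $m+1$ vectors $[\varphi_j>t]|_S$.

We may assume $m\ge q:=1+k+Jk$. By Sauer's lemma a space of dimension at most $q$ yields at most $(em/q)^q$ labelings. Hence

$$2^m\le O(m^r)^k\cdot\Big(\frac{e(m+1)}k\Big)^{Jk}\cdot\Big(\frac{em}q\Big)^q,$$

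and so $m\le rk\log m+O(k\log(em/k))$. This gives both upper bounds.

For the lower bound we look for local features of $f$ that can imitate a corner. For $h:\{0,1\}^2\to\{0,1\}$ put

$$\Delta(h)=h(1,1)-h(1,0)-h(0,1)+h(0,0).$$

We call $(x_0,\theta_0)$ a *junction* in each of the following two situations. All functions are smooth near this point and vanish at it, and all derivatives are taken there.

**Type I.** Near $(x_0,\theta_0)$ one has $f=[G>0]$ wherever $G\ne0$, with $\nabla_xG\neq0$ and $\nabla_\theta G\ne0$. For some vector $v\perp\nabla_xG$, the vector $\sigma:=\nabla_\theta(v\cdot\nabla_xG)$ is not a multiple of $\nabla_\theta G$. In this case we put $t(\theta):=-G(x_0,\theta)$.

**Type II.** There are functions $\varphi(x)$, $t(\theta)$, $\psi(x,\theta)$ and some $h$ with $\Delta(h)\neq0$, with the following properties. The vectors $\nabla\varphi$ and $\nabla_x\psi$ are linearly independent, and so are $\nabla t$ and $\sigma:=\nabla_\theta\psi$. Every point near $(x_0,\theta_0)$ with $\varphi=t$ and $\psi\ne0$ has a neighborhood in which $f=h([\psi>0],[\varphi>t])$ wherever $\varphi\ne t$.

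Each junction thus comes with a function $t$ and with a vector $\sigma$ that is not a multiple of $\nabla t$. The lower bound follows from the next two lemmas.

**Lemma 1:** *Assume that there are junctions $(x_1,\theta_0),\dots,(x_r,\theta_0)$ whose functions $t_1,\dots,t_r$ have linearly independent gradients at $\theta_0$. Then $\mathrm{VC}_k(f)\ge\frac r{24}k\log\frac k4$ for all $k\ge4$.*

**Proof:** Extend $t_1,\dots,t_r$ to local coordinates $t_1,\dots,t_p$ with origin $\theta_0$, and express weights and gradients in these coordinates. Each $\sigma_j$ has a non-zero entry at some position $\nu(j)\ne j$. The graph with the edges $\{j,\nu(j)\}$ is 3-colorable, since none of its subgraphs has more edges than vertices. Hence there is a set $I\subseteq\{1,\dots,r\}$ with $|I|\ge r/3$ and $\nu(j)\notin I$ for all $j\in I$.

We can therefore choose a vector $w$ with $w_j=0$ and $\sigma_j\cdot w\ne0$ for all $j\in I$. By rescaling $v$ or $\psi$ we arrange that $\sigma_j\cdot w=-1$. This changes at most the sign of $\Delta(h)$.

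Let $K$ be the largest power of 2 with $2K\le k$. For $c\in\{1,\dots,K\}$ and $d\in\{1,\dots,K\}^I$ define

$$\theta(c,d)=\varepsilon\,3^c\,w+\sum_{j\in I}\delta_j\,3^{d_j}\,e_j .$$

Here $e_j$ is the $j$-th unit vector, $\delta_j=\varepsilon^2$ for junctions of type I, and $\delta_j=\delta$ for junctions of type II. We first choose $\varepsilon>0$ small, and then $\delta>0$ small. We claim that for $j\in I$ and $a,b\in\{1,\dots,K\}$ there are inputs $x_j(a,b)$ such that for all $c,d$

$$(2)\qquad f\big(x_j(a,b),\theta(c,d)\big)=h_j\big([c\le a],[d_j\le b]\big),$$

where $\Delta(h_j)\ne0$ and all these pairs are stable.

For a junction of type I choose $v'$ with $v'\cdot\nabla_xG=1$, and consider $x=x_j+\varepsilon yv+\varepsilon^2zv'$. For $\delta=0$, Taylor's formula gives

$$G(x,\theta(c,d))=\varepsilon^2\big(z+\kappa y^2-3^{d_j}-y\,3^c\big)+O(\varepsilon^3)$$

with a constant $\kappa$. Define $x_j(a,b)$ by $y=3^{b-a}$ and $z=3^{b+1}-\kappa y^2$. The bracket then equals

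$$3^{b+1}\big(1-3^{c-a-1}-3^{d_j-b-1}\big).$$

This is positive if $c\le a$ and $d_j\le b$, and negative otherwise. For small $\varepsilon$ the function $G$ has the same signs, and these signs persist for small $\delta$. So (2) holds with $h_j=\mathrm{AND}$.

For a junction of type II choose a smooth family $x(y,z)$ with $x(0,0)=x_j$, $\psi(x(y,z),\theta_0)=y$ and $\varphi(x(y,z))=z$. Put $x_j(a,b)=x(2\varepsilon3^a,\,2\delta3^b)$. At the pair in (2) we have

$$\varphi-t_j=\delta\,(2\cdot3^b-3^{d_j}),\qquad\text{and for }\delta=0:\quad \psi=\varepsilon\,(2\cdot3^a-3^c)+O(\varepsilon^2).$$

For small fixed $\varepsilon$ and $\delta=0$ the pair thus satisfies $\varphi=t_j$ and $\psi\ne0$, with $\psi>0$ if and only if $c\le a$. For small $\delta>0$ it stays in the neighborhood provided by the definition of type II. This proves (2).

Now let a labeling $F_j:S_K\to\{0,1\}$ be given for each $j\in I$. Let $\pi_j$ and $\pi_j'$ be the permutations that Theorem 2 provides for $F_j$ and $1-F_j$, interchanged if $\Delta(h_j)<0$. For each $c$ we use two hidden gates. One has the weights $\theta(c,(\pi_j(c))_{j\in I})$ and output weight $+1$. The other has the weights $\theta(c,(\pi'_j(c))_{j\in I})$ and output weight $-1$.

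The function $h_j(u,u')$ is the sum of $\Delta(h_j)uu'$ and an affine function. The affine terms cancel, because $\pi_j$ and $\pi'_j$ are both permutations. For $(a,b)\in S_K$ the weighted sum at the input $x_j(a,b)$ is therefore

$$\Delta(h_j)\big(N_{\pi_j}(a,b)-N_{\pi'_j}(a,b)\big)=|\Delta(h_j)|\,\big(2F_j(a,b)-1\big).$$

So these $|I|\cdot\frac K2\log K$ inputs are distinct and shattered. Since $K>k/4$, the lemma follows. ∎

Lemma 1 does not use that $f$ is semialgebraic. It also applies, for example, to junctions of thresholded sigmoid nets. For a linear threshold gate with $n\ge2$ inputs, every point $x$ of the separating hyperplane gives a junction of type I with $\nabla t=-(1,x)$. Hence the lemma applies with $r=n$.

**Lemma 2:** *For every semialgebraic gate $f$ there are $r(f)$ junctions with a common $\theta_0$ whose functions $t_j$ have linearly independent gradients at $\theta_0$.*

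**Proof:** We use the following standard facts ([BCR], [D]). First-order definitions preserve semialgebraicity. A semialgebraic set splits into finitely many analytic cells on which given semialgebraic functions are analytic, and its frontier has smaller dimension. The critical values of a smooth semialgebraic map have smaller dimension than the target. A semialgebraic equivalence relation admits a semialgebraic choice of representatives.

Let $D=n+p$. We call a semialgebraic subset of $\mathbf R^D$ *small* if its dimension is at most $D-2$. We call it *vertical* if it lies in $(Y\times\mathbf R^p)\cup(\mathbf R^n\times Y')$ with $\dim Y<n$ and $\dim Y'<p$.

The plan is to cancel by comparisons all non-vertical jumps of $f$ that do not lead to junctions. We then show that the remaining function varies with $\theta$ only in directions that are detected by junctions.

*Step 1: Curved and flat polynomials.* Consider the irreducible factors $P$ of the non-zero polynomials that define $f$, and let $Z$ be the union of their zero sets. Then $f$ is locally constant outside $Z$. We classify those $P$ which involve both $x$ and $\theta$ and whose zero set is not small.

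A polynomial that is not divisible by $P$ vanishes only on a small subset of $\{P=0\}$. So outside a small set the zeros of $P$ are *regular*: $\nabla_xP\ne0$, $\nabla_\theta P\ne0$, and no other factor vanishes. Call a regular zero *curved* if the bilinear form $\partial_x\partial_\theta P$ does not vanish on $(\nabla_xP)^\perp\times(\nabla_\theta P)^\perp$. This condition does not depend on the local equation of the hypersurface. It says that some $3\times3$ minor of the matrix

$$\begin{pmatrix}0&(\nabla_\theta P)^T\\ \nabla_xP&\partial_x\partial_\theta P\end{pmatrix}$$

is non-zero. If $P$ divides all these minors, then no zero is curved, and we call $P$ *flat*. Otherwise all zeros outside a small set are curved.

Let $W$ be the set of all curved zeros at which $f$ has different values on the two sides of the hypersurface. Each point of $W$ is a junction of type I, with $G=\pm P$.

*Step 2: Flat polynomials separate the variables.* Let $P$ be flat. Near a regular zero $(x_0,\theta_0)$ we may write its zero set as $x_n=\gamma(x',\theta)$, after renumbering the inputs, where $x'=(x_1,\dots,x_{n-1})$ and $\nabla_\theta\gamma\ne0$. Flatness says that each $\partial_{x_i}\nabla_\theta\gamma$ is a multiple of $\nabla_\theta\gamma$. Thus the direction of $\nabla_\theta\gamma$ does not depend on $x'$.

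With $t_0(\theta)=\gamma(x_0',\theta)$ it follows that locally $\gamma=\Gamma(x',t_0(\theta))$, where $\Gamma(x_0',u)=u$. By the implicit function theorem the zero set is locally of the form $\varphi_0(x)=t_0(\theta)$. Both functions are analytic, semialgebraic and non-constant.

To make this global, choose irreducible real polynomials $A(x,u)$ and $B(\theta,u)$ with $A(x,\varphi_0(x))=0$ and $B(\theta,t_0(\theta))=0$. Their resultant with respect to $u$ vanishes on a $(D-1)$-dimensional piece of $\{P=0\}$. So it is divisible by $P$. Outside a vertical set, $P(x,\theta)=0$ therefore implies $\alpha(x)=\beta(\theta)$ for some complex roots $\alpha(x)$ of $A(x,\cdot)$ and $\beta(\theta)$ of $B(\theta,\cdot)$.

On finitely many open cells that cover almost all of $\mathbf R^n$ and $\mathbf R^p$, these roots are analytic semialgebraic functions. None of them is constant. Otherwise the real minimal polynomial of that constant would divide $A$ or $B$, and by irreducibility $\varphi_0$ or $t_0$ would be constant. Choose a real linear map $\ell:\mathbf C\to\mathbf R$ for which no $\ell\circ\alpha$ and no $\ell\circ\beta$ is constant, and remove the zeros of the gradients of these functions.

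We do this for all flat $P$ and take a common refinement. We obtain finitely many disjoint open semialgebraic sets $U$ that cover almost all of $\mathbf R^n$, and likewise sets $V$ for $\mathbf R^p$. In each $U\times V$ we obtain finitely many *walls*

$$H=\{(x,\theta)\in U\times V:\ \varphi(x)=t(\theta)\},$$

where $\varphi$ and $t$ are analytic and semialgebraic with nowhere vanishing gradients. Outside a vertical set, every zero of a flat polynomial lies on a wall.

*Step 3: Jumps along a wall.* Let $E_H$ be the set of points of a wall $H$ that lie in the closure of $Z\setminus H$. This set is small. Near any other point of $H$, the gate $f$ has a constant value $f^+$ where $\varphi>t$ and a constant value $f^-$ where $\varphi<t$. These values, and the *jump* $J_H=f^+-f^-$, are locally constant on $H\setminus E_H$.

Outside a closed set of dimension at most $D-3$, the set $E_H$ is locally a smooth hypersurface $\{\psi=0\}$ of $H$. We call such a point of $E_H$ a *break* if $J_H$ has different values on the two sides of $E_H$.

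The normal space of $E_H$ at a break is spanned by $(\nabla\varphi,-\nabla t)$ and $(\nabla_x\psi,\nabla_\theta\psi)$. So both projections $E_H\to\mathbf R^p$ and $E_H\to\mathbf R^n$ are submersions there exactly if the two independence conditions of type II hold. In this case we call the break *proper*. A proper break is a junction of type II, after subtracting a constant from $\varphi$ and $t$. The function $h$ consists of the values $f^\pm$ on the two sides of $E_H$. The breaks that are not proper form a vertical set, since each of them projects to a critical value.

We subdivide the sets $V$, discarding a set of lower dimension, so that each wall over $V$ is of one of two kinds. An *active* wall contains a proper break $(x,\theta)$ for every $\theta\in V$. An *inactive* wall contains no proper break.

*Step 4: Cancelling the inactive walls.* Let $H_1,\dots,H_s$ be the inactive walls in $U\times V$. By analyticity, a connected component of $H_i$ is either contained in another wall or meets it in a small set. Let $J_i$ be 0 on the components of $H_i$ that are contained in one of $H_1,\dots,H_{i-1}$. On the other components let $J_i=J_{H_i}$.

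Fix $i$ and write $H_i=\{\varphi=t\}$. Remove closed sets of lower dimension from $U$ and $V$, so that the remaining product $U'\times V'$ contains no break of $H_i$. Then $J_i$ extends to a locally constant function on $H_i\cap(U'\times V')$. Here we use that a closed semialgebraic subset of codimension at least 2 does not locally disconnect a manifold.

A cylindrical decomposition of the graph of $\varphi$, with the value of $\varphi$ as first coordinate, splits $U'$ into finitely many sets $A$ whose level sets $A\cap\{\varphi=u\}$ are all connected or empty. In the same way we split $V'$ into sets $B$ with respect to $t$. On $(A\cap\{\varphi=u\})\times(B\cap\{t=u\})$ the function $J_i$ has a constant value $j_{A,B}(u)\in\{-1,0,1\}$. We take this value to be 0 if the product is empty. The function

$$a_i(x,\theta)=\sum_{A,B}[x\in A]\,[\theta\in B]\;j_{A,B}(\varphi(x))\;[\varphi(x)>t(\theta)]$$

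is additive. Outside a vertical set it is locally constant off $H_i$, and it has the jump $J_i$ across $H_i$.

Let $g$ be $f$ minus all these functions $a_i$, for all products $U\times V$. Outside a small and a vertical set, the jump of $f$ at a point of an inactive wall has been cancelled exactly once, namely by the first inactive wall through that point. Apart from such sets, $g$ therefore jumps only across $W$ and across active walls.

*Step 5: The remaining parameters.* Call $\theta$ and $\theta'$ equivalent if $g(\cdot,\theta)=g(\cdot,\theta')$ almost everywhere. This relation is semialgebraic, since it says that a certain set has empty interior. Let $\tau(\theta)$ be a semialgebraic choice of representatives. Then $g(x,\theta)=g(x,\tau(\theta))$ almost everywhere, which gives a representation (1).

Let $\Lambda(\theta)\subseteq\mathbf R^p$ be spanned by the vectors $\nabla_\theta P(x,\theta)$, where $(x,\theta)\in W$ and $P$ is the factor that vanishes there, together with the vectors $\nabla t(\theta)$ of the active walls over $\theta$. Up to sign, each of these vectors is the gradient $\nabla t$ of a junction with weight vector $\theta$. It suffices to show that

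$$(3)\qquad \operatorname{rank}d\tau(\theta)\le\dim\Lambda(\theta)$$

outside a semialgebraic set of lower dimension. For we may redefine $\tau$ to be constant on that set, and then $r(f)\le\max_\theta\dim\Lambda(\theta)$.

Outside a set of lower dimension, every $\theta$ lies in a ball $V_0$ with the following properties. The map $\tau$ is analytic on $V_0$, the space $\Lambda$ varies analytically with constant dimension, and $V_0$ avoids all sets $Y'$ of the vertical sets above. Let $\omega$ be a smooth vector field with compact support in $V_0$ and $\omega(\theta)\perp\Lambda(\theta)$. Let $\Phi_s$ be its flow.

By Step 4 there are a closed small set $E$ and a closed smooth hypersurface $M$ of $(\mathbf R^n\times V_0)\setminus E$ such that, in $\mathbf R^n\times V_0$, the function $g$ agrees almost everywhere with a function that is locally constant outside $M\cup E$. Locally $M$ is a piece of $W$, of an active wall, or of a set $Y\times V_0$. In all three cases the field $(0,\omega)$ is tangent to $M$.

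Almost every trajectory of this field avoids $E$, because $E$ is small. Such a trajectory never meets $M$ if it starts outside $M$. Hence for each $s$ we have $g(x,\Phi_s\theta)=g(x,\theta)$ for almost all $(x,\theta)$. Fubini's theorem and the continuity of $\tau$ give $\tau\circ\Phi_s=\tau$ on $V_0$, so $d\tau(\omega)=0$. At a given point, $\omega$ can take any value in $\Lambda^\perp$. This proves (3). ∎

Lemmas 1 and 2 complete the proof of Theorem 1. ∎

Finally we drop all geometric assumptions, including stability, and allow any output gate. Let $\mathcal C$ be a class of 0-1 valued functions on an arbitrary set. Its *dual shatter function* $z(k)$ is the largest number of non-empty cells into which $k$ members of $\mathcal C$ cut this set. Let $\mathrm{VC}^*_k(\mathcal C)$ be the maximum, over all fixed $g:\{0,1\}^k\to\{0,1\}$, of the VC-dimension of $\{g(c_1,\dots,c_k):c_i\in\mathcal C\}$.

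**Theorem 3:** *For every infinite class $\mathcal C$ of finite VC-dimension,*

$$\mathrm{VC}^*_k(\mathcal C)=\Theta\big(\min\{z(k),\,k\log k\}\big).$$

Thus no output gate makes a layer of intervals superlinear. Decision stumps in the plane have $z(k)=\Theta(k^2)$, so a suitable output gate extracts $\Theta(k\log k)$ bits from them, although a threshold gate cannot.

**Proof of Theorem 3:** The dual class has some finite VC-dimension $d$ [A]. Sauer's lemma gives $z(j)\le(j+1)^d$. We use two further facts.

(i) A set of $m$ binary vectors of VC-dimension at most $d$ contains at most $dm$ pairs at Hamming distance 1 [HLW]. Hence if $j$ functions from $\mathcal C$ cut a set into $m$ cells, one of them can be omitted with a loss of at most $dm/j$ cells. In particular $z(2k)=O(z(k))$.

(ii) Suppose that a random member of a finite list of functions from $\mathcal C$ separates any two points of $S$ with probability at least $\varepsilon$. Then $|S|\le2z(\lceil Cd/\varepsilon\rceil)$ for an absolute constant $C$. This is the sampling form of Haussler's packing lemma ([H], see [Mu]), applied to the dual class.

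For the upper bound let $S$ be shattered, and fix $k$ functions for each labeling of $S$. Choose a labeling at random, and then one of its $k$ functions at random. Any two points are separated with probability at least $1/(2k)$. By (ii) and (i) we get $|S|=O(z(k))$. The bound $O(k\log k)$ is the usual counting bound.

For the lower bound let $K=\lfloor k/2\rfloor$ be large. Since $\mathcal C$ is infinite, it contains $c_0,\dots,c_K$ for which the functions $c_i\oplus c_0$ $(1\le i\le K)$ are linearly independent over $GF(2)$. A parity of $2K$ gates can produce every function in their span. So $\mathrm{VC}_k^*(\mathcal C)\ge K$.

Put $m=\min\{z(K),\lfloor K\log K/(d+1)\rfloor\}$. By (i) it suffices to prove $\mathrm{VC}_k^*(\mathcal C)=\Omega(m)$, and we may assume $m\ge8K$. Let $s=\lfloor m/(8K)\rfloor$ and $B=2^s$. Then $B\le K^{1/(8(d+1))}$.

Choose a set $S$ of $m$ points that lie in different cells of $K$ functions $c_1,\dots,c_K$. Let $m_j$ be the number of cells into which $c_1,\dots,c_j$ cut $S$. By (i) we can order the functions so that

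$$m_j-m_{j-1}\le\min\{dm/j,\ (j+1)^d\}=O\big(m^{d/(d+1)}\big).$$

Sort $S$ lexicographically by $(c_1(x),\dots,c_K(x))$, and form $\lfloor m/2\rfloor$ disjoint pairs of consecutive points. The *owner* of a pair is the first $c_j$ that separates it. The function $c_j$ owns at most $m_j-m_{j-1}$ pairs.

Divide the pairs of each owner into *packets* of $s$ pairs, discarding the remainder. This leaves at least $3K$ packets. We now greedily form *groups* of $B$ packets with different owners. This can be continued until fewer than $B$ owners are left, and these own at most $B\cdot O(m^{d/(d+1)})\le K$ packets. So we can form $\lfloor K/B\rfloor$ groups.

The first $K$ hidden gates always compute $c_1,\dots,c_K$, so the output gate can identify the input $x\in S$. Each group receives $B$ further gates, numbered by the strings in $\{0,1\}^s$. They compute the $B$ owners of the group in an arbitrary order. If $x$ belongs to the $l$-th pair of a packet in some group, the output is the parity of those gates of this group whose number has $l$-th bit 1. In all other cases the output is 0. This rule is a fixed boolean function of the hidden gates.

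Consider the $l$-th pair of a packet with owner $c_j$. Modulo 2, the sum of its two outputs equals the sum of the $l$-th bits of the positions of those owners in the group that separate the pair. These owners are $c_j$ and certain $c_{j'}$ with $j'>j$. By descending induction on $j$, the labeling of $S$ determines the positions of all owners. Hence the net produces at least

$$(B!)^{\lfloor K/B\rfloor}\ \ge\ 2^{sK/4}\ \ge\ 2^{m/64}$$

labelings of the $m$ points. By Sauer's lemma its VC-dimension is $\Omega(m)$. ∎
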